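# Restricted strong convexity of partial Hadamard designs without logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of Bi and Pan for their multi-stage method GEP-MSCRA rest on a restricted strong convexity (RSC) condition. One of their test designs, formed from random rows of a Hadamard matrix, is left without such a guarantee. We ask how many rows this design needs, and find that the answer depends on which columns are grouped together. Consecutive groups force a logarithmic loss, however long the groups are. After one random permutation of the columns, groups of polylogarithmic length suffice for the design to obey the Gaussian deviation inequality in the $\ell_{2,1}$-norm, with its optimal constant and for all vectors at once. For $r$ active groups of size $d$, the RSC condition then holds with $O(rd)$ rows, and $(2+o(1))rd$ rows identify every signal. When a fixed fraction of the $p$ rows is kept, group length $(\log p)^{1+\gamma}$ suffices for every $\gamma>0$, whereas length $o(\log p)$ fails for every choice of rows and groups.

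## 1 Introduction

In group sparse regression the predictors come in prescribed blocks, and only a few blocks affect the response. Given a partition $\mathcal J_1,\dots,\mathcal J_m$ of $\{1,\dots,p\}$ and an $n\times p$ design $A$, one observes
$$b=\textstyle\sum_{i=1}^m A_{\mathcal J_i}\overline x_{\mathcal J_i}+\varepsilon,\tag{1}$$
where the group support $\overline S:=\{i:\overline x_{\mathcal J_i}\ne0\}$ has $r$ elements.

Bi and Pan [1] derived from an exact penalty for the group zero-norm a sequence of weighted $\ell_{2,1}$-regularized least squares problems, called GEP-MSCRA. Their error bounds and their finite-step oracle theorem assume the RSC condition
$$\frac1{2n}\|Az\|^2\ge\kappa\|z\|^2\quad\text{whenever}\quad\sum_{i\notin S}\|z_{\mathcal J_i}\|\le c\sum_{i\in S}\|z_{\mathcal J_i}\|\ \text{ for some }S\supseteq\overline S,\ |S|\le1.5r.\tag{2}$$
Here $\kappa>0$, and $c$ depends on the penalty: $c=2$ for capped $\ell_1$ and $c=4$ for SCAD.

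They test Gaussian designs, random sign designs and random rows of a Hadamard matrix. They invoke RSC for the first two only, and they report a much smaller gain over the group Lasso for the third. Yet the third is the only one with a fast multiplication algorithm. This suggests a question. *How many Hadamard rows does (2) require, and does it matter which columns form a group?*

Suppose that all groups have size $d$. For Gaussian designs, Gordon's inequality [2] gives (2) with $O(r(d+\log m))$ rows (see [3]), and gives explicit recovery thresholds for long groups [4]. For Hadamard and Fourier rows, one can apply the restricted isometry property at order $rd$. Following Rudelson and Vershynin [5], Haviv and Regev [6] showed that $O(rd\log^2(rd)\log p)$ rows suffice for this. An estimate of Guédon, Mendelson, Pajor and Tomczak-Jaegermann [7] gives $O(rd\log n\log^5(ep/rd))$. Logarithms cannot be avoided on this route [7, 8].

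More is known for one random support at a time. Tropp [9] and Bajwa, Duarte and Calderbank [10] bound the conditioning of a random set of columns or blocks, with a logarithmic loss. Farrell [11] and Kunisky [12] determine the limiting spectrum of a random set of columns. Recent work obtains linear sparsity [13] and the Gaussian basis pursuit threshold [14] for subsampled transforms. These results do not give (2), which involves exponentially many supports even when $\overline S$ is fixed.

Our answer is expressed by the inequality
$$\Big|\,\|Ax\|-\sqrt n\,\|x\|\,\Big|\le(1+\eta)\sum_{i=1}^m\sqrt{|\mathcal J_i|}\,\|x_{\mathcal J_i}\|+\eta\sqrt n\,\|x\|\qquad\text{for all }x,\tag{3}$$
in which $\eta>0$ is arbitrarily small. There are three findings.

- **Consecutive groups lose a logarithm.** If $n\le p/2$, condition (2) forces $r=O(m/\log m)$, for every group length and every choice of rows.
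- **Random groups give the Gaussian constant.** Inequality (3) holds with high probability for groups of polylogarithmic length. For groups of length $o(n)$, no matrix satisfies it with a smaller leading constant.
- **The critical group length is logarithmic.** When $p/n\ge2$ is bounded, length $(\log p)^{1+\gamma}$ suffices for (3), and length $o(\log p)$ does not.

To our knowledge, no earlier uniform guarantee for these designs is free of logarithmic factors at such group lengths, even with unspecified constants. The main difficulty is that about $\exp(n/\mathrm{polylog}\,p)$ supports must be controlled, far more than our moment estimates reach. We use moments only to show that a suitable event has probability at least $p^{-3}$, and then amplify this by isoperimetry.

We end the introduction with notation. Scalars lie in $\mathbb K\in\{\mathbb R,\mathbb C\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $[p]=\{1,\dots,p\}$, $d_i=|\mathcal J_i|$ and $\|x\|_{2,1}=\sum_i\|x_{\mathcal J_i}\|$. The space of vectors supported on $T$ is $\mathbb K^T$. Put
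$$F=A/\sqrt n,\qquad G=F^*F,\qquad W=G-I,\qquad\alpha=p/n.$$
The restricted isometry constant $\delta_s$ is the maximum of $|u^*Wu|$ over unit vectors with at most $s$ nonzero entries. Limits are taken as $n\to\infty$.

## 2 Obstructions for the Hadamard design

Let $p$ be a power of two, and identify indices with elements of $\mathbb F_2^{\log_2p}$ by binary expansion. The Walsh–Hadamard matrix $\mathsf H_p$ has entries $(-1)^{\langle a,j\rangle}$.

**Theorem 2.1.** *Let $A$ consist of any $n\le p/2$ rows of $\mathsf H_p$.*

*(a) The kernel of $A$ contains a nonzero vector with at most $3p/\log_2p$ nonzero entries.*

*(b) Suppose that the groups are $m\ge2$ consecutive intervals of length $d$. Then the kernel contains a nonzero vector supported on at most $3m/\log_2m$ groups. It also contains one supported on $2^t$ groups, for each integer $1\le t\le\log_2m$ with*
$$n<d\,2^{t-1}(\log_2m-t+2).$$

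**Proof:** Let $\Omega$ be the set of chosen rows. If a coset $a+V$ of a subspace misses $\Omega$, put $h_j=(-1)^{\langle a,j\rangle}\mathbf 1_{V^\perp}(j)$. Then $\mathsf H_ph$ is supported on $a+V$. Hence $Ah=0$, and $h$ has $p/|V|$ nonzero entries.

(a) We construct sets $B_j$ disjoint from $\Omega$ such that $|B_j|\ge2p\,4^{-2^j}$ and $B_j$ is a union of cosets of a $j$-dimensional subspace $V_j$. Start with $B_0=\Omega^c$. If $3\cdot2^j\le\log_2p$, then $|B_j|\ge2^{j+1}$, and so
$$\sum_{v\notin V_j}|B_j\cap(B_j+v)|=|B_j|^2-2^j|B_j|\ge|B_j|^2/2.$$
One of these intersections has size at least $|B_j|^2/(2p)$, and we take it as $B_{j+1}$. The process ends with $|V_j|>\frac13\log_2p$.

(b) Write $\mathsf H_p=\mathsf H_m\otimes\mathsf H_d$, with rows $(a,a')$ and columns $(j,j')$, where $j$ labels the group. Choose $a'$ so that $\Omega'=\{a:(a,a')\in\Omega\}$ has at most $n/d\le m/2$ elements. If $\mathsf H_mh$ vanishes on $\Omega'$, then $x_{(j,j')}=h_j(-1)^{\langle a',j'\rangle}$ lies in $\ker A$. The first claim now follows from (a) applied to $\mathsf H_m$.

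For the second, split $\mathbb F_2^{\log_2m}$ into $2^{t-1}$ parallel cosets of dimension $k=\log_2m-t+1$. One of them contains at most $k$ points of $\Omega'$. These points lie in an affine hyperplane of that coset. The complementary hyperplane misses $\Omega'$ and has codimension $t$ in the whole space. $\Box$

**Remark 2.1.** **(a)** A kernel vector on at most $r/2$ groups violates (2) for every $\overline S$. For consecutive groups, (2) therefore requires $r<6m/\log_2m$.

**(b)** Part (a) is Bourgain's observation on Walsh systems (see [7]). Part (b) says that consecutive groups inherit the scalar obstructions with $n/d$ rows in place of $n$.

**(c)** The experiments in [1] use $p=4096$ and $m=256$. If the groups are consecutive, any $n<768$ Hadamard rows have a kernel vector on $16$ groups. A Gaussian design almost surely has none once $n\ge256$.

## 3 A deviation inequality under random grouping

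Fix group sizes with $d\le d_i\le n$ and $\sum_id_i=p$. A *random grouping* is a uniformly random partition with these sizes. Equivalently, one keeps the prescribed groups and permutes the columns of $A$ at random, which preserves fast multiplication.

The first theorem treats a deterministic design.

**Assumption 1.**

(i) $p\ge2n$ and $\log p=n^{o(1)}$.

(ii) The columns of $F$ have unit norm, $FF^*=\alpha I$, and $|W_{jk}|\le\mu:=\Lambda/\sqrt n$, where $1\le\Lambda=n^{o(1)}$.

(iii) $D:=d/\log(ep/n)\to\infty$, and $\delta_s\to0$ for $s=\lfloor nD^{-\theta}\rfloor$ with some fixed $\theta\in(0,1)$.

**Theorem 3.1.** *Under Assumption 1, for every fixed $\eta>0$, a random grouping satisfies (3) with probability tending to one.*

The proof is given in Appendices A and B. Assumption 1 asks for restricted isometry only at an order $s=o(n)$, while the conclusion controls unions of groups with almost $n$ columns. Appendix C verifies the assumption for random rows and gives the main result.

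**Theorem 3.2.** *Let $U$ be a $p\times p$ matrix with $|U_{jk}|=1$ and $UU^*=pI$, for example a Hadamard matrix or the discrete Fourier matrix. Let $A$ consist of $n$ rows of $U$, chosen uniformly without replacement. Suppose that $n\le p/2$, $\log p=n^{o(1)}$ and*
$$d\ge(\log n)^{1+\gamma}\log^7(ep/n)$$
*for some fixed $\gamma>0$. Then, for every fixed $\eta>0$ and an independent random grouping, (3) holds with probability tending to one.*

**Remark 3.1.** Take all groups of size $d$.

**(a)** The leading constant in (3) is optimal when $d=o(n)$. Every $n\times p$ matrix has a kernel vector $h\ne0$ on $\lfloor n/d\rfloor+1$ groups, and then $\sqrt d\,\|h\|_{2,1}\le\sqrt{n+d}\,\|h\|$.

**(b)** The exponent $1$ of $\log n$ cannot be lowered. Suppose that $p/n$ is bounded and $d=o(\log p)$. For every grouping, the vector of Theorem 2.1(a) satisfies $\sqrt d\,\|h\|_{2,1}=o(\sqrt n)\|h\|$. Thus (3) fails for $\eta<1$, even if $1+\eta$ is replaced by an arbitrary constant.

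The proof of Theorem 3.1 converts (3) into quadratic inequalities with random diagonal weights. A factorization in the spirit of the Ihara–Bass formula [15] reduces these to alternating products of $W$ and a centered diagonal matrix. Such products were proposed for the study of spectral edges by Kunisky [12]. We bound them by a walk count in the manner of Füredi and Komlós [16].

We then split a vector into a short head and a flat tail, as Krahmer and Ward do in [17]. For a fixed head, the quadratic inequality holds for all tails with probability at least $p^{-3}$. Talagrand's inequality [18] shows that, outside an exponentially small event, the weights can be changed into good ones on a set carrying almost none of the tail's mass.

## 4 Statistical guarantees

In this section all groups have size $d$.

**Corollary 4.1.** *In the setting of Theorem 3.1 or 3.2, fix $\epsilon>0$. With probability tending to one, the following hold simultaneously for all $r$.*

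*(a) If $n\ge1.5(1+\epsilon)(1+c)^2rd$, then (2) holds for every $\overline S$ of size $r$, with $\kappa>0$ depending only on $\epsilon$.*

*(b) If $rd\le n$, the singular values of every submatrix formed by $r$ groups lie within $\sqrt{rd}+\epsilon\sqrt n$ of $\sqrt n$.*

*(c) If $n\ge(2+\epsilon)rd$, every $\overline x$ with at most $r$ active groups is the unique minimizer of the group zero-norm subject to $Ax=A\overline x$.*

*(d) If $r\le m/2$ and $n\ge(4+\epsilon)rd(1-r/m)$, every such $\overline x$ is the unique minimizer of $\|x\|_{2,1}$ subject to $Ax=A\overline x$.*

**Proof:** Apply (3) with $\eta$ small in terms of $\epsilon$. Vectors in the cone of (2) satisfy $\|z\|_{2,1}\le(1+c)\sqrt{1.5r}\,\|z\|$, which gives (a). A vector on $k$ groups satisfies $\|z\|_{2,1}\le\sqrt k\,\|z\|$. Taking $k=r$ gives (b), and taking $k=2r$ gives (c).

If (d) fails, some $0\ne h\in\ker A$ has a share $t\ge1/2$ of its $\ell_{2,1}$-norm on $r$ groups. Then
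$$\frac{\|h\|^2}{\|h\|_{2,1}^2}\ge\frac{t^2}r+\frac{(1-t)^2}{m-r}\ge\frac1{4r(1-r/m)},$$
which contradicts (3). $\Box$

**Remark 4.1.** **(a)** Part (a) supplies the design hypothesis of Theorems 4.1–4.3 in [1]. It needs $(13.5+o(1))rd$ rows for capped $\ell_1$ and $(37.5+o(1))rd$ rows for SCAD. For bounded $p/n$, permuting the columns thus raises the admissible number of active groups from $O(m/\log m)$ to order $m$.

**(b)** No matrix has property (c) with $n<2rd\le p$. The bound in (d) is the one that Gordon's method gives for Gaussian designs with long groups (see [4]).

## 5 Conclusions

For partial Hadamard designs, the logarithmic cost of RSC depends on how the groups sit relative to the subspaces of $\mathbb F_2^{\log_2p}$. Consecutive groups keep this cost. At a fixed sampling ratio, random groups of slightly more than logarithmic length remove it and attain the optimal constant in (3). The positive results are asymptotic. We have not determined the critical group length when $p/n$ grows polynomially, and we do not construct an explicit grouping.

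## Appendix A

In Appendices A and B, Assumption 1 is in force and $n$ is large. Estimates may depend on the constants declared fixed. They are uniform in all sets, vectors and probability laws that appear. Assumption 1(ii) gives $G^2=\alpha G$, and hence
$$W_{jj}=0,\qquad\sum_k|W_{jk}|^2=\|W\|=\alpha-1,\qquad W^2=(\alpha-2)W+(\alpha-1)I.\tag{4}$$

**Lemma 1.** *Fix $C_0\ge1$ and $\beta\in(0,1)$. Let $\xi$ be a real centered random variable with $|\xi|\le C_0$ and $(\alpha-1)\mathbb E\xi^2\le\beta^2$. Let $\Xi$ be diagonal, with zeros on a set $H\subseteq[p]$ and independent copies of $\xi$ elsewhere. Let $1\le L\le\log^3p$. Suppose that the deterministic matrices $B_1,\dots,B_{L-1}$ equal $W$, except possibly for one whose entries have modulus at most $\mu$. Then, for every $w\in\mathbb K^p$,*
$$\big|\mathbb E\,w^*\Xi B_1\Xi\cdots B_{L-1}\Xi w\big|\le n^{-1/2+o(1)}\beta^L\|w\|^2/\alpha.$$

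**Proof:** *Step 1: expansion.* Put $B_L=ww^*$ and $v=\mathbb E\xi^2$, so that $pv\le2n$. The cumulants of $\xi$ satisfy $\kappa_1=0$, $\kappa_2=v$ and
$$|\kappa_j|\le j^jC_0^{j-2}v\le(C_0L^3)^{j-2}v\qquad(3\le j\le L).$$
This follows by writing cumulants in terms of moments, since a $j$-element set has at most $j^j$ ordered partitions.

By independence and the moment–cumulant formula, the expectation is the sum, over partitions $\mathcal P$ of the positions $\mathbb Z/L\mathbb Z$, of
$$\prod_{P\in\mathcal P}\kappa_{|P|}\ \sum_{(j_t)}\ \prod_{t=1}^LB_t(j_t,j_{t+1}).\tag{5}$$
The labels $j_t\in[p]\setminus H$ are constant on each block. Different blocks may have the same label.

Regard the blocks as vertices and the steps $(t,t+1)$ as edges. This gives a connected multigraph traversed by a closed walk. Call an edge *special* if it carries $B_L$ or the possible other matrix different from $W$. The term (5) vanishes if there is a singleton block or a nonspecial loop, so we discard those partitions. Put $f=\sum_P(|P|-2)\ge0$.

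*Step 2: types of vertices.* A vertex is *exceptional* if its block has size at least three or if it meets a special edge. Exceptional vertices exist, and they contain at most $3f+8$ positions in total. Every other vertex has degree four.

A vertex is *regular* if it is nonexceptional and has exactly two neighbors, each joined to it by two edges. All other vertices are *irregular*. Let $k$ be the number of positions in irregular vertices.

Call an edge *simple* if it has no parallel edge and both of its ends are nonexceptional. An irregular nonexceptional vertex either has an exceptional neighbor or meets a simple edge. Indeed, the only other possibility is a fourfold edge between two nonexceptional vertices, which connectedness excludes.

Choose a maximal family $\mathcal M$ of simple edges such that ends of different members are distinct and nonadjacent. Put $g=|\mathcal M|$. Every simple edge has an end among the at most $8g$ vertices that lie on or next to $\mathcal M$. Hence there are at most $32g$ simple edges. The exceptional vertices have at most $2(3f+8)$ neighbors, so
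$$k\le5(3f+8)+128g\le128(f+g)+40.\tag{6}$$

*Step 3: counting partitions.* By connectedness, the regular vertices form disjoint paths of double edges, which we call *chains*. Each chain is attached to irregular vertices by a double edge at each end. The walk therefore visits a chain during exactly two intervals of positions.

Each edge is used once, so there are only three possibilities. The two visits cross the chain in the same direction, or they cross it in opposite directions, or they enter from opposite ends and turn back at a common vertex. In each case the two intervals determine the blocks of the chain.

Thus $\mathcal P$ is determined by the irregular positions, their partition, a pairing of the at most $k$ remaining intervals, and one of three choices for each pair. At most $(3L^3)^k$ partitions have a given value of $k$.

*Step 4: the size of one term.* Suppose that there are $V_0$ irregular vertices, $V_1$ chains, and $E_0$ edges with an irregular end. The other $L-E_0$ edges are internal to chains. Counting them gives
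$$2(V_0+V_1)=E_0-f.$$
Also $E_0\le2k$ and $f\le k$.

First sum over the labels at the ends of $\mathcal M$, keeping all other labels fixed. By the choice of $\mathcal M$, this sum is a product of $g$ factors of the form $\sum_{j,j'}\varphi_jW_{jj'}\psi_{j'}$, with $|\varphi_j|,|\psi_{j'}|\le\mu^3$. Each factor has modulus at most
$$\|W\|\,p\mu^6\le n^{-1/2}p^2\mu^7.$$
This gains $n^{-1/2}$ over the entrywise bound.

Now take absolute values. Bound by $\mu$ every remaining edge with an irregular end, except the edge carrying $ww^*$. Averaging over the labels of its ends bounds that edge by $\|w\|^2/p\le\mu n^{-1/2}\|w\|^2/\alpha$, whether or not it is a loop.

By (4), a chain with $h$ vertices contributes at most $v^hp(\alpha-1)^{h-1}\le2n\beta^{2(h-1)}$. An irregular vertex $P$ contributes at most $2n(C_0L^3)^{|P|-2}$. Hence (5) has modulus at most
$$\frac{\|w\|^2}{\alpha\sqrt n}(C_0L^3)^f(2n)^{V_0+V_1}\mu^{E_0}\beta^{L-E_0}n^{-g/2}\le\frac{\beta^L\|w\|^2}{\alpha\sqrt n}\Big(\frac{2C_0L^3\Lambda^2}{\beta^2}\Big)^kn^{-(f+g)/2}.$$
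By (6) and Step 3, it remains to observe that
$$\sum_{k\ge1}\big(6C_0L^6\Lambda^2/\beta^2\big)^k\,n^{-\max(k-40,0)/256}=n^{o(1)},$$
because $L$ and $\Lambda$ are $n^{o(1)}$. $\Box$

## Appendix B

Fix positive integers $K,N$ and a number $\beta\in(0,1)$. Call the law of a random weight $\pi$ *admissible* if
$$\pi\in\{0,\tfrac1N,\tfrac2N,\dots,N\},\qquad\alpha\,\mathbb P(\pi>0)\le K,\qquad0<\alpha\,\mathbb E\pi^2\le\beta^2.$$
Let $\pi_1,\dots,\pi_p$ be independent with an admissible law, and let $T=\{j:\pi_j>0\}$. For a sign $\sigma\in\{+1,-1\}$ put
$$q=\sigma\,\mathbb E\pi,\qquad y=\alpha q,\qquad\zeta=\frac{1-y}{1-q}.$$
The Cauchy–Schwarz inequality gives $|y|\le\sqrt K$. Call $\sigma$ *allowed* if $y<1$. The sign $-1$ is always allowed. For an allowed sign, $1-q\ge1/2$ and $0<\zeta\le1+\sqrt K$.

For $H\subseteq[p]$ define the Hermitian form
$$\Psi^H_\sigma(x)=(1-y)\Big(\sigma\|x\|^2-\sum_{j\in T\setminus H}\frac{|x_j|^2}{\pi_j}\Big)-\sigma\|Fx\|^2,$$
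and write $\Psi_\sigma=\Psi_\sigma^\emptyset$. Upper bounds on $\Psi_{+1}$ and $\Psi_{-1}$ will give the two sides of (3).

Given $H$, let $\Pi$ be diagonal with entries $q$ on $H$ and $\sigma\pi_j$ off $H$. Put $\Xi=(\Pi-qI)/(1-q)$, which vanishes on $H$. The next lemma is deterministic.

**Lemma 2.** *Let $\sigma$ be allowed and let $u\in\mathbb K^H$ be a unit vector. Suppose that $\Xi W$ has spectral radius less than one, and put $\chi=u^*W(I+\Xi W)^{-1}u\in\mathbb R$. Then*
$$\Psi^H_\sigma(au+z)\le-\sigma\zeta\chi|a|^2\qquad\text{for all }a\in\mathbb K,\ z\in\mathbb K^{T\setminus H}.$$

**Proof:** For $0<\tau\le1$ put $\zeta_\tau=(1-\tau y)/(1-\tau q)$ and $Z_\tau=I-\tau\Pi+\tau\Pi G/\zeta_\tau$. Multiplying out and using $G^2=\alpha G$ gives
$$Z_\tau(I-\tau qG)=(1-\tau q)I+\tau(1-q)\Xi W.\tag{7}$$
Since $0<\tau(1-q)\le1-\tau q$, the right side is invertible. Hence so is $Z_\tau$.

Let $T'=T\cup H$. The rows of $Z_\tau$ outside $T'$ are rows of the identity. Its principal block on $T'$ is $\tau\Pi_{T'}Q_\tau$, where
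$$Q_\tau=(\tau\Pi_{T'})^{-1}-I+G_{T'}/\zeta_\tau.$$
Thus the Hermitian matrix $\sigma Q_\tau$ is invertible for all $\tau\in(0,1]$. It is positive definite for small $\tau$, and therefore also for $\tau=1$.

Write $Q=Q_1$. By the block structure, $Q^{-1}$ is the principal block of $Z_1^{-1}\Pi$ on $T'$. From (7),
$$Z_1^{-1}=\Big(I-\frac q{1-q}W\Big)(I+\Xi W)^{-1}.$$
Since $\Pi u=qu$ and $u^*\Xi=0$, we obtain $u^*Q^{-1}u=q(1-t)$, where $t=q\chi/(1-q)$. Positive definiteness shows that $t$ is real and $t<1$.

For $x=au+z$ we have $u^*x=a$. The Cauchy–Schwarz inequality for $\sigma Q$ gives
$$\sigma x^*Qx\ge\frac{|a|^2}{|q|(1-t)}\ge\frac{|a|^2(1+t)}{|q|}=\frac{|a|^2}{|q|}+\frac{\sigma\chi|a|^2}{1-q}.$$
On the other hand,
$$\sigma x^*Qx=\frac{|a|^2}{|q|}+\sum_{j\in T\setminus H}\frac{|z_j|^2}{\pi_j}-\sigma\|x\|^2+\frac{\sigma\|Fx\|^2}\zeta.$$
Cancel $|a|^2/|q|$ and multiply by $1-y$. The result is
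$$-\Psi^H_\sigma(x)-|q|\,\|Fx\|^2\ge\sigma\zeta\chi|a|^2,$$
which implies the claim. $\Box$

Put $\epsilon_n=(1+\sqrt K)(\delta_s+2n^{-1/4})$, which tends to zero. Let $\mathcal A(H,u,\sigma)$ be the set of weight vectors $(\pi_j)_{j\notin H}$ for which
$$\Psi_\sigma^H(au+z)\le\epsilon_n|a|^2\qquad\text{for all }a\in\mathbb K,\ z\in\mathbb K^{T\setminus H}.$$

**Lemma 3.** *If $\sigma$ is allowed, $|H|\le s$ and $u\in\mathbb K^H$ is a unit vector, then $\mathbb P(\mathcal A(H,u,\sigma))\ge p^{-3}$.*

**Proof:** Off $H$, the entries of $\Xi$ are independent copies of the centered variable $\xi=(\sigma\pi-q)/(1-q)$, and $|\xi|\le2N$. Apply the identity
$$(1-t)^2-(\alpha-1)(\alpha^{-1}-t^2)=(1-\alpha t)^2/\alpha$$
with $t=|q|/\beta\le1$. It gives
$$(\alpha-1)\operatorname{Var}\pi\le(\beta-|q|)^2\le\beta^2(1-q)^2.$$
Hence Lemma 1 applies to $\xi$.

Put $L_0=\lceil\log^2p\rceil$ and $Y_\ell=W(\Xi W)^\ell$, a Hermitian matrix. The entries of $W^2$ have modulus at most $\alpha$. Use Lemma 1 with $L=2\ell$, with middle matrix $\mu W^2/\alpha$, and with $w$ equal to each column of $W$ in turn. Summing over the columns gives
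$$\mathbb E\|Y_\ell\|_{\rm Frob}^2\le p^2\beta^{2\ell}\qquad(1\le\ell\le2L_0).\tag{8}$$
By Markov's inequality, outside an event of probability at most $p^{-10}$ we have $\|Y_\ell\|\le\beta^{L_0/2}$ for all $L_0\le\ell\le2L_0$. In that case $\|(\Xi W)^{L_0+1}\|\le1/2$. It follows that $\Xi W$ has spectral radius less than one, and that
$$\sum_{\ell\ge L_0}\|Y_\ell\|\le2(L_0+1)\beta^{L_0/2}\le1/p.\tag{9}$$

Now let $X=\sigma\sum_{1\le\ell<L_0}(-1)^\ell u^*Y_\ell u$. By (4), $\|Wu\|^2\le2\alpha$. Lemma 1 with $w=Wu$ therefore gives $|\mathbb EX|\le n^{-1/2+o(1)}$. By (8), $\mathbb EX^2\le p^2/(1-\beta)^2$. Cantelli's inequality yields
$$\mathbb P\big(X\ge\mathbb EX-n^{-1/4}\big)\ge\frac{n^{-1/2}}{n^{-1/2}+\operatorname{Var}X}\ge2p^{-3}.$$
With probability at least $p^{-3}$, this event occurs together with (9) and the bound on the spectral radius. The Neumann series then gives
$$\sigma\chi\ge-\delta_s+X-1/p\ge-\delta_s-2n^{-1/4}.$$
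Lemma 2 completes the proof. $\Box$

We next amplify this probability. Put
$$h_0=\lceil n/D\rceil,\qquad\ell_0=\log(en/h_0).$$
Since $D/2\le n/h_0\le D$, we have $\ell_0\to\infty$. Moreover $h_0\ge\log(ep/n)$ because $d\le n$, and $h_0\ell_0\ge\log(en)$. Hence
$$\log p\le2h_0\ell_0.\tag{10}$$

We use Talagrand's convex distance inequality [18]. For a nonempty subset $\mathcal A$ of a finite product probability space, let
$$\operatorname{dist}(\pi,\mathcal A)=\sup_{\lambda\ge0,\ \|\lambda\|\le1}\ \min_{\pi'\in\mathcal A}\sum_{j:\,\pi_j\ne\pi_j'}\lambda_j.$$
Then $\mathbb P(\mathcal A)\,\mathbb P(\operatorname{dist}(\pi,\mathcal A)\ge t)\le e^{-t^2/4}$.

**Lemma 4.** *Fix $\eta>0$. With probability at least $1-\exp(-h_0\ell_0^2)$, we have $\Psi_\sigma(x)\le\eta^2\|x\|^2$ for all $x\in\mathbb K^T$ and each allowed $\sigma$.*

**Proof:** Let $M\ge36$ be a fixed integer, to be chosen below. Put
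$$h_i=h_0\lceil\ell_0^3\rceil^i,\qquad t_i^2=8h_i\ell_0^2\qquad(0\le i\le M).$$
Then $h_M=O(nD^{-1}\log^{3M}D)$, so $h_M\le s$. For each nonempty $H$ choose an $M^{-1/2}$-net $\mathcal N_H$ of the unit sphere of $\mathbb K^H$ with at most $(9M)^{|H|}$ points.

Let $i<M$, $1\le|H|\le h_i$, $u\in\mathcal N_H$, and let $\sigma$ be allowed. Consider the event
$$H\subseteq T\quad\text{and}\quad\operatorname{dist}\big((\pi_j)_{j\notin H},\mathcal A(H,u,\sigma)\big)\ge t_i.$$
The two conditions are independent. By Lemma 3 and Talagrand's inequality, the event has probability at most $(Kn/p)^{|H|}p^3\exp(-2h_i\ell_0^2)$. Also
$$\sum_{|H|\le h_i}(Kn/p)^{|H|}\le(eKn/h_i)^{h_i}.$$
By (10), the union of all these events therefore has probability at most
$$2p^3\sum_{i<M}\exp\big(h_i[\ell_0+\log(9MK)-2\ell_0^2]\big)\le\exp(-h_0\ell_0^2).$$
Assume from now on that none of them occurs.

Fix an allowed $\sigma$ and a unit vector $x\in\mathbb K^T$. Rank the coordinates in $T$ by decreasing $|x_j|$. For some $i<M$, the ranks in $(h_i,h_{i+1}]$ carry squared norm at most $1/M$. Let $H$ consist of the first $\min(h_i,|T|)$ coordinates. Let $z$ be the part of $x$ with ranks above $h_{i+1}$, so that $\|z\|_\infty\le h_{i+1}^{-1/2}$. Put $a=\|x_H\|$, and choose $u\in\mathcal N_H$ with $\|x_H-au\|\le M^{-1/2}$.

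The vector $\lambda_j=|z_j|^2$ has norm at most $h_{i+1}^{-1/2}$. Hence some $\pi'\in\mathcal A(H,u,\sigma)$ satisfies
$$\sum_{j\notin H:\ \pi_j\ne\pi_j'}|z_j|^2\le t_ih_{i+1}^{-1/2}\le\sqrt{8/\ell_0}\le1/M.$$
Let $z'$ be $z$ with these coordinates set to zero, and put $x'=au+z'\in\mathbb K^T$. The weights $\pi$ and $\pi'$ agree on the support of $z'$. Therefore
$$\|x'\|\le1,\qquad\|x-x'\|\le3M^{-1/2},\qquad\Psi_\sigma(x')\le\Psi^H_\sigma(x')\le\epsilon_n.\tag{11}$$

Let $F_T$ be the restriction of $F$ to $\mathbb K^T$, and put $C_1^2=(1+\sqrt K)(1+N)+1$. For $\sigma=-1$, (11) gives $\|Fx'\|\le C_1$. Since $x$ was arbitrary, $\|F_T\|\le C_1+3M^{-1/2}\|F_T\|$, and so $\|F_T\|\le2C_1$.

Each allowed form $\Psi_\sigma$ thus has norm at most $5C_1^2$ on $\mathbb K^T$. By (11),
$$\Psi_\sigma(x)\le\epsilon_n+30C_1^2M^{-1/2}.$$
The constant $C_1$ does not depend on $M$, so a sufficiently large $M$ makes the right side at most $\eta^2$. $\Box$

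**The proof of Theorem 3.1:** Take $0<\eta<1/4$ and $\beta=1-\eta$. Choose integers $K\ge4/\eta^2$ and $N\ge K/\eta$. Write
$$\omega(x)=\sum_i\sqrt{d_i/n}\,\|x_{\mathcal J_i}\|.$$

*Step 1: a union bound.* Call a set $S$ of groups *small* if $\sum_{i\in S}d_i\le Kn$. A *profile* is a nonzero vector $\varpi\in\{0,1/N,\dots,N\}^m$ with small support and $\sum_id_i\varpi_i^2\le\beta^2n$.

A small set has at most $Kn/d$ elements, and $m\le p/d$. The number of small sets is therefore at most
$$(1+1/\alpha)^m\alpha^{Kn/d}\le\exp(Kh_0).$$
Hence there are $\exp(O(h_0))$ profiles.

Given a profile, assign weight $\varpi_i$ to each column in $\mathcal J_i$. The empirical law of these $p$ weights is admissible, and the random grouping arranges them uniformly at random. This is the distribution of independent weights with that law, conditioned on each value occurring its expected number of times.

The expected count vector is a mode of the multinomial distribution, and there are at most $(p+1)^{N^2+1}$ count vectors. So the conditioning event has probability at least $(p+1)^{-N^2-1}$. By (10), the conclusion of Lemma 4 holds for all profiles at once, except with probability
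$$\exp\big(O(h_0\ell_0)-h_0\ell_0^2\big)=o(1).$$
We work on this event.

*Step 2: vectors with small support.* Let $x$ be a unit vector supported on a small set $S$, and put $a_i=\|x_{\mathcal J_i}\|$. For $i\in S$, round $(1-2\eta)a_i\sqrt{n/d_i}$ up to a positive multiple of $1/N$, and cap the result at $N$. Call this number $\varpi_i$, and put $\varpi_i=0$ off $S$. Then
$$\Big(\sum_id_i\varpi_i^2/n\Big)^{1/2}\le1-2\eta+\sqrt K/N\le\beta,$$
so $\varpi$ is a profile. With $\omega'=\omega(x)/(1-2\eta)+\eta$, we have
$$|y|=\sum_i\frac{d_i\varpi_i}n\le\omega(x)+\frac KN\le\omega',\qquad\sum_{i\in S}\frac{a_i^2}{\varpi_i}\le\frac{\omega(x)}{1-2\eta}+\frac1N\le\omega'.$$

The bound on $\Psi_{-1}$ gives $\|Fx\|^2\le(1+\omega')^2+\eta^2$. If $\omega'<1$, the sign $+1$ is allowed, and the bound on $\Psi_{+1}$ gives $\|Fx\|^2\ge(1-\omega')^2-\eta^2$. In all cases $|\,\|Fx\|-1|\le\omega'+\eta$. By homogeneity, every $x$ with small support satisfies
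$$\big|\,\|Fx\|-\|x\|\,\big|\le\frac{\omega(x)}{1-2\eta}+2\eta\|x\|.\tag{12}$$

*Step 3: arbitrary vectors.* Order the groups by decreasing $\|x_{\mathcal J_i}\|/\sqrt{d_i}$, and cut the list greedily into maximal small sets. This writes $x=x^{(0)}+x^{(1)}+\cdots$. Every set but the last contains at least $Kn/2$ columns.

For $k\ge1$, each ratio $\|x_{\mathcal J_i}\|/\sqrt{d_i}$ in the $k$th set is at most the $d_i$-weighted mean of these ratios over the preceding set. Hence
$$\|x^{(k)}\|\le2K^{-1/2}\omega(x^{(k-1)}),\qquad\sum_{k\ge1}\|x^{(k)}\|\le\eta\,\omega(x).$$
Applying (12) to each piece and using the triangle inequality, we obtain
$$\big|\,\|Fx\|-\|x\|\,\big|\le\Big(\frac1{1-2\eta}+(2+2\eta)\eta\Big)\omega(x)+2\eta\|x\|.$$
Since $\eta$ is arbitrarily small, this proves (3). $\Box$

## Appendix C

We use the following estimate from [7]. Let $E$ be a real normed space satisfying
$$\Big\|\frac{x+x'}2\Big\|_E^2+\lambda^{-2}\Big\|\frac{x-x'}2\Big\|_E^2\le\frac{\|x\|_E^2+\|x'\|_E^2}2.\tag{13}$$
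Then, for $f_1,\dots,f_n\in E^*$ with $n\ge2$ and independent uniform signs $\varepsilon_i$,
$$\mathbb E\sup_{\|x\|_E\le1}\Big|\sum_i\varepsilon_if_i(x)^2\Big|\le C\lambda^5\sqrt{\log n}\,\max_i\|f_i\|_{E^*}\sup_{\|x\|_E\le1}\Big(\sum_if_i(x)^2\Big)^{1/2},\tag{14}$$
where $C$ is absolute. Here the type 2 constant of $E^*$, which appears in [7], has been bounded by a constant times $\lambda$. The choice of norm below also follows that paper.

**The proof of Theorem 3.2:** By Theorem 3.1, it suffices to verify Assumption 1 on an event of probability tending to one. Part (i) is assumed. The columns of $F$ have unit norm and $FF^*=\alpha I$ by construction. Hoeffding's inequality for sampling without replacement [19] and a union bound give $\max_{j,k}|W_{jk}|=O(\sqrt{\log p/n})$ with probability tending to one. This proves (ii).

For (iii), we may assume $\gamma\le1/5$. Choose $\theta\in(1/(1+\gamma),1)$ and put $s=\lfloor nD^{-\theta}\rfloor$. Let $\nu\in(1,2]$ have conjugate exponent $\nu'=1+\log(ep/s)$. Regard $\mathbb K^p$ as a real space with norm
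$$\|x\|_E^2=\tfrac12\big(\|x\|^2+s^{1-2/\nu}\|x\|_\nu^2\big).$$
By the uniform convexity inequality for $\ell_\nu$ [20], (13) holds with $\lambda^2=1/(\nu-1)=\log(ep/s)$. The unit ball of $E$ contains every $s$-sparse Euclidean unit vector. By Hölder's inequality, the real and imaginary parts of the functional defined by a row of $U$ have dual norm at most
$$\sqrt{2s}\,(p/s)^{1/\nu'}\le e\sqrt{2s}.$$

Put $\Delta=\sup_{\|x\|_E\le1}\big|\,\|Fx\|^2-\|x\|^2\big|$, so that $\delta_s\le\Delta$. If the rows are sampled with replacement, symmetrization and (14) give
$$\mathbb E\Delta\le C'\rho\sqrt{2+\mathbb E\Delta},\qquad\rho^2:=\frac sn\log n\,\log^5(ep/s).$$
Hence $\mathbb E\Delta=O(\rho+\rho^2)$. The quantity $\Delta$ is a convex function of the sum of the sampled rank-one matrices. By Hoeffding's comparison theorem [19], in its vector form [21], sampling without replacement does not increase $\mathbb E\Delta$.

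Finally, the hypothesis on $d$ gives $D\to\infty$ and $\log n\,\log^5(ep/n)\le D^{1/(1+\gamma)}$. Since $\log(ep/s)\le2\log(ep/n)\log(2D)$, we obtain
$$\rho^2\le32\,D^{1/(1+\gamma)-\theta}\log^5(2D)\longrightarrow0.$$
By Markov's inequality, $\delta_s\le\sqrt\rho$ with probability tending to one. This proves (iii). $\Box$
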